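\documentclass[review]{elsarticle}
\usepackage{amsmath,amsthm,enumitem,hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}
\newtheorem*{proposition*}{Proposition}
\newcommand{\symif}{\mathrel{:\!-}}
\newcommand{\head}{\mathit{head}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\I}{\mathcal{I}}

\begin{document}

\begin{frontmatter}

\title{On the NP-completeness of Query Containment for RSI1 Disjoint-AC Pairs: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Arithmetic comparisons raise the complexity of conjunctive query containment from NP to $\Pi^p_2$. Afrati and Damigos showed that the problem is still NP-complete for RSI1 disjoint-AC pairs. In such a pair all comparisons are closed and, apart from comparisons on single-mapping variables, the containing query has only constant upper bounds and one constant lower bound. We give a short, self-contained proof of this theorem. The certificate is a sequence of containment mappings, each of which adds an arc to a graph until a cycle appears, and its existence follows from a greedy topological sort. The proof also allows any comparisons in the contained query, and any one closed comparison in place of the lower bound. Single-mapping variables are determined after merging the terms that the contained query forces to be equal; we show that the theorem fails without this convention unless NP${}={}$coNP.
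\end{abstract}

\end{frontmatter}

\section{Introduction}

One containment mapping certifies that a conjunctive query is contained in another~\cite{CM77}. For conjunctive queries with arithmetic comparisons (CQACs), different orderings of the data may call for different mappings, and containment is $\Pi^p_2$-complete~\cite{Klug88,Meyden92}. Afrati and Damigos~\cite[Theorem~5.1]{AD20} identified a broad class, the \emph{RSI1 disjoint-AC pairs}, for which many mappings may be needed and yet the problem is NP-complete.

Their proof starts from the containment entailment, an implication with one disjunct for each containment mapping. It classifies the implied disjunctions of semi-interval comparisons, finds a tree-like structure in the entailment, translates the containing query into Datalog, proves the translation correct by two inductions, and bounds the derivations of semi-monadic Datalog programs. In this paper we prove the theorem from the definition of containment, without any of these steps.

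The idea is to keep a graph of inequalities that every counterexample to containment must satisfy. While the graph is acyclic, we build one database from it by placing every variable as high as possible. If containment holds, the containing query succeeds on this database, and the mapping that it uses yields a new inequality. Only quadratically many inequalities are available, so a cycle soon appears.

We obtain the following results.

{\bf Query containment.} Containment is in NP if the containing query has only closed comparisons and each of them, with at most one exception, is a constant upper bound or uses only single-mapping variables. The contained query is any CQAC, with its implied equalities merged before single-mapping variables are determined. Together with a routine lower bound, this gives the theorem of~\cite{AD20}.

{\bf Datalog and certain answers.} The certificate gives short proofs of two more results of~\cite{AD20}. One is the correctness of the Datalog transformation for RSI1 disjoint-AC pairs. The other is that open-world certain answers are computable in polynomial time, for fixed views and a fixed query of the above form with head variables in the role of single-mapping variables.

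Section~\ref{sec:prelim} fixes the definitions, and Section~\ref{sec:main} contains the whole proof of the main theorem. Sections~\ref{sec:datalog} and~\ref{sec:certain} derive the two consequences. \ref{app:merge} shows why implied equalities have to be merged.

\subsection{Related work}

\textit{CQAC containment:} Klug~\cite{Klug88} tested containment on one canonical database per ordering of the variables, and showed that one mapping suffices for queries with closed left semi-interval comparisons. Lemma~\ref{lem:mapping}(b) below is a form of this homomorphism property, which is studied further in~\cite{ALM04,Afrati19}. Afrati, Li and Mitra~\cite{ALM06} handled one additional right semi-interval comparison through Datalog, for contained queries with semi-interval comparisons, and~\cite{AD20} extends their method. The arcs that we add correspond to the facts $J_{\geq d}$ of that method.

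A later paper of Afrati and Damigos~\cite{AD25} proves membership in NP for arbitrary contained queries. It also treats containing queries with a single comparison, and some with open comparisons; we do not consider open comparisons in the containing query. That paper develops a complete system of inference rules for comparisons, analyses the containment entailment, and deals with normalization and single-mapping variables in separate sections. Here graph reachability and the two lemmas of Section~\ref{sec:database} take the place of these steps. Sternbach and Cohen~\cite{SC26} reduce the number of test databases for general CQACs.

\medskip
\textit{Chase and Horn reasoning:} Reading a query as a rule that derives the negation of one of its comparisons is a known idea. Fagin, Kolaitis, Miller and Popa~\cite{FKMP05} use it to compute certain answers of queries with one disequation; see also~\cite{AD98}. Our algorithm is a chase of this kind. It can also be seen as unit propagation for regular Horn clauses~\cite{Hahnle96}. The use of largest values is familiar from max-closed constraints~\cite{JC95}.

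\medskip
\textit{Linear extensions:} Lemma~\ref{lem:sort} is Hiraguchi's lemma~\cite{Hiraguchi55}, which says that a partial order has a linear extension in which each element of a given chain lies below all the elements incomparable with it. We apply it to the chain of constants and include its proof.

\section{Preliminaries}
\label{sec:prelim}

Values come from a dense linear order without endpoints, such as the rationals. A \emph{term} is a variable or a constant. An \emph{arithmetic comparison} (AC) relates two terms by one of $\leq,<,=,\neq$; we read $t\geq s$ and $t>s$ as $s\leq t$ and $s<t$. An AC $s\leq t$ is \emph{closed}. For a variable $X$ and a constant $c$, the closed AC $X\leq c$ is \emph{left semi-interval} (LSI) and $X\geq c$ is \emph{right semi-interval} (RSI).

A CQAC $Q=Q_0+\beta$ has a tuple of terms $\head(Q)$, a set $Q_0$ of relational subgoals and a set $\beta$ of ACs. As in~\cite{AD20}, we assume that $\beta$ is satisfiable and that $Q$ is safe, i.e., every variable occurs in $Q_0$. An \emph{assignment} maps terms to values and fixes the constants. On a database $D$, the answer $Q(D)$ consists of the tuples $a(\head(Q))$ for the assignments $a$ that satisfy $\beta$ and have $a(Q_0)\subseteq D$.

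We test whether $Q_2=Q_{20}+\beta_2$ is \emph{contained} in $Q_1=Q_{10}+\beta_1$, written $Q_2\sqsubseteq Q_1$, which means that $Q_2(D)\subseteq Q_1(D)$ for all $D$. A \emph{counterexample} is a pair $(D,a)$ such that $a$ satisfies $\beta_2$, $a(Q_{20})\subseteq D$ and $a(\head(Q_2))\notin Q_1(D)$. A \emph{containment mapping} is a substitution $\mu$ of terms for the variables of $Q_1$ with $\mu(Q_{10})\subseteq Q_{20}$ and $\mu(\head(Q_1))=\head(Q_2)$.

\subsection{The graph of the ACs}

Let $T$ consist of the variables of $Q_2$ and the constants of both queries. The directed graph $G_0$ on $T$ has an arc $s\to t$ between distinct terms if $\beta_2$ contains $s\leq t$, $s<t$, $s=t$ or $t=s$, or if $s$ and $t$ are constants with $s<t$. Every solution of $\beta_2$ is nondecreasing along these arcs.

We call $Q_2$ \emph{merged} if $G_0$ is acyclic. The terms on a cycle are equal in every solution of $\beta_2$, so at most one of them is a constant. Hence we may replace a variable on the cycle by another term on it, throughout $Q_2$. Repeating this gives an equivalent merged query in polynomial time. \emph{From now on $Q_2$ is merged.}

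A graph on $T$ \emph{forces} the AC $s\leq t$ if it has a path from $s$ to $t$, possibly of length zero. The \emph{reverse arc} of $s\leq t$ is $t\to s$. It will record the negation $t<s$.

\subsection{The classes of queries}

A variable of $Q_1$ is \emph{single-mapping} if all containment mappings agree on it. Head variables are always single-mapping.

\begin{definition}[\cite{AD20}]
\label{def:pair}
$(Q_1,Q_2)$ is an \emph{RSI1 disjoint-AC pair} if both queries have only closed ACs and there is a set $V$ of single-mapping variables such that $\beta_1=\beta_{11}\cup\beta_{12}$, where
\begin{enumerate}
\item the ACs in $\beta_{11}$ use only variables in $V$, and
\item $\beta_{12}$ consists of LSIs and one RSI, all on variables outside $V$.
\end{enumerate}
If $\beta_1$ has this form with $V$ the set of head variables, $Q_1$ is an \emph{RSI1+ query}.
\end{definition}

Merging does not affect whether $Q_1$ is an RSI1+ query. It changes nothing at all when $\beta_2$ implies no equalities, which is a hypothesis of the test that lets~\cite{AD20} work with unnormalized queries (Theorem~2.3 there). In the remaining case it matters that $V$ refers to the merged query: otherwise the problem is coNP-hard (\ref{app:merge}).

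\section{CQAC Query Containment Using Cycles}
\label{sec:main}

This section proves the following theorem.

\begin{theorem}
\label{thm:main}
Testing $Q_2\sqsubseteq Q_1$ is NP-complete for RSI1 disjoint-AC pairs. More generally, it is in NP when $Q_2$ is any merged CQAC, all ACs of $Q_1$ are closed, and each of them, with at most one exception, is an LSI or uses only single-mapping variables.
\end{theorem}

Throughout the section, the ACs of $Q_1$ are closed. We first extract a containment mapping from any acyclic graph that extends $G_0$. The algorithm then uses such mappings repeatedly.

\subsection{Construction of a canonical database}
\label{sec:database}

\begin{lemma}
\label{lem:sort}
For every acyclic graph $G\supseteq G_0$ on $T$ there is an injective assignment $a$ on $T$ such that
\begin{enumerate}[label=(\roman*)]
\item $a(s)<a(t)$ for every arc $s\to t$ of $G$, and
\item if $a(t)\leq c$ for a constant $c\in T$, then $G$ forces $t\leq c$.
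\end{enumerate}
\end{lemma}

\begin{proof}
Remove the vertices one at a time, always taking a sink of the remaining graph, and taking a variable whenever possible. The constants are removed in decreasing order. As the domain is dense and has no endpoints, we can give values to the variables so that the whole sequence is strictly decreasing. This assignment is injective and satisfies (i).

When a constant $c$ is removed, no variable is a sink, and every other remaining constant has an arc to $c$. So $c$ is the only sink, and every remaining vertex has a path to it. These vertices are exactly the terms $t$ with $a(t)\leq c$, which proves (ii).
\end{proof}

\begin{lemma}
\label{lem:mapping}
Suppose $Q_2\sqsubseteq Q_1$. For every acyclic graph $G\supseteq G_0$ on $T$ there is a containment mapping $\mu$ such that, for every AC $f$ of $Q_1$:
\begin{enumerate}[label=(\alph*)]
\item the reverse arc of $\mu(f)$ is not in $G$;
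\item if $f$ is an LSI, then $G$ forces $\mu(f)$;
\item if $f$ uses only single-mapping variables, then $G$ forces $\mu(f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $a$ from Lemma~\ref{lem:sort}. It satisfies $\beta_2$, because it is injective, it increases along $G_0$, and a merged query has no equation between distinct terms. So $Q_2$ returns $a(\head(Q_2))$ on the database $a(Q_{20})$. Then $Q_1$ returns the same tuple, by some assignment $h$. Put $\mu=a^{-1}\circ h$. Since $Q_1$ is safe, and $a$ is injective and fixes the constants of both queries, $\mu$ is a well-defined containment mapping. Moreover $a$ satisfies $\mu(\beta_1)$, so (i) gives (a) and (ii) gives (b).

For (c), suppose that $G$ does not force $\mu(f)$. Then adding the reverse arc of $\mu(f)$ leaves the graph acyclic. Part (a), applied to the larger graph, gives a containment mapping $\mu'$ with $\mu'(f)\neq\mu(f)$. Hence some variable of $f$ is not single-mapping.
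\end{proof}

\subsection{The algorithm}

We may assume that $Q_1$ has an AC, by adding a trivial one $c\leq c$ at the outset. The following algorithm is nondeterministic.

\medskip
\noindent{\bf Algorithm AC-cycle:}
\begin{enumerate}
\item Guess an AC $e$ of $Q_1$, and set $G:=G_0$.
\item While $G$ is acyclic, guess a containment mapping $\mu$ and check that
\begin{itemize}
\item $G$ forces $\mu(f)$ for every AC $f$ of $Q_1$ other than $e$, and
\item the reverse arc of $\mu(e)$ is not in $G$.
\end{itemize}
If so, add this arc to $G$. Otherwise reject.
\item Accept.
\end{enumerate}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every successful round adds a new arc, so there are at most $|T|^2$ of them. A round checks one mapping and makes polynomially many reachability tests. Thus the algorithm runs in polynomial time. We show that $Q_2\sqsubseteq Q_1$ if and only if some run accepts.

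{\bf ``If'' direction.} Suppose that a run accepts and that $(D,a)$ is a counterexample. The assignment $a$ is nondecreasing along $G_0$. We claim that it strictly increases along every added arc. If this holds before a round, then $a$ satisfies every AC that $G$ forces, and hence $\mu(f)$ for all $f\neq e$. So $a$ violates $\mu(e)$, since otherwise $a\circ\mu$ would put $a(\head(Q_2))$ in $Q_1(D)$. This proves the claim for the new arc. The final graph has a cycle, which uses an added arc because $G_0$ is acyclic. Going round it gives $a(t)<a(t)$, a contradiction.

{\bf ``Only-if'' direction.} Suppose $Q_2\sqsubseteq Q_1$. Let $e$ be the exceptional AC, or any AC if there is no exception. Whenever $G$ is acyclic, Lemma~\ref{lem:mapping} supplies a mapping that passes both checks. The number of rounds is bounded, so the run that uses these mappings accepts.

{\bf Hardness.} We adapt the usual reduction from 3-colourability. Given a graph $H$ without isolated vertices, let $uv$ range over its edges, $w$ over its vertices, and $i\neq j$ over $\{1,2,3\}$:
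\begin{align*}
Q_1:\ q()&\symif r(X_u,X_v),\ X_w\leq 0,\ p(Y),\ Y\geq 0\\
Q_2:\ q()&\symif r(C_i,C_j),\ C_i\leq 0,\ r(L,L),\ p(L),\ L\geq 0.
\end{align*}
This is an RSI1 disjoint-AC pair with $V=\emptyset$. (The subgoal $r(L,L)$ only ensures that some containment mapping exists, as~\cite{AD20} presupposes.) A 3-colouring of $H$ gives a containment mapping $\mu$ with $\mu(\beta_1)\subseteq\beta_2$, and hence containment. Conversely, if $Q_1$ holds on the database obtained from $Q_{20}$ by setting $C_i=-i$ and $L=1$, then the values of the $X_w$ form a 3-colouring.
\end{proof}

Notice that the algorithm is never told which variables are single-mapping, and that the ``if'' direction does not depend on them.

\subsection{An example}

\begin{example}
The following pair is a Boolean variant of an example in~\cite{AD20}:
\begin{align*}
Q_1:\ q()&\symif r(X,Y),\ r(Y,Z),\ X\geq 5,\ Z\leq 5\\
Q_2:\ q()&\symif r(A,B),\ r(B,C),\ r(A',B'),\ r(B',C'),\\
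&\qquad A\geq 5,\ C\leq A',\ C'\leq 5.
\end{align*}
The arcs of $G_0$ are $5\to A$, $C\to A'$ and $C'\to 5$. Let $e$ be $X\geq 5$. Since $C'\leq 5$ is forced, the mapping $(X,Y,Z)\mapsto(A',B',C')$ adds the arc $A'\to 5$. Now the path $C\to A'\to 5$ forces $C\leq 5$, so the mapping $(X,Y,Z)\mapsto(A,B,C)$ adds $A\to 5$. The cycle $5\to A\to 5$ certifies that $Q_2\sqsubseteq Q_1$.
\end{example}

\section{Recovering the Datalog Transformation}
\label{sec:datalog}

The proof above does not use Datalog. The transformation of~\cite{AD20} has other uses, however, and its correctness can be read off an accepting run.

That transformation turns $Q_2$ into a query $Q_2^{CQ}$ whose extra relational subgoals record the ACs implied by $\beta_2$. It turns $Q_1$ into a program $Q_1^{Datalog}$ with predicates $I_{\theta c}$ and $J_{\theta c}$, where $\theta\in\{\leq,\geq\}$ and $c$ is a constant of $Q_1$. The containment $Q_2^{CQ}\sqsubseteq Q_1^{Datalog}$ means that the program derives the head of $Q_2^{CQ}$ from its body.

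We list the rules as instantiated on that body, omitting the head tuple, which they all pass on unchanged. Here $s,t$ are terms of $Q_2$, $\mu$ is a containment mapping, and $f\in\beta_{12}$. If $f$ is $X\theta c$, then $I(\mu,f)$ and $J(\mu,f)$ stand for $I_{\theta c}(\mu(X))$ and $J_{\theta c}(\mu(X))$.
\begin{description}
\item[Link:] derive $I_{\theta c}(t)$ if $\beta_2$ implies $t\,\theta\,c$.
\item[Coupling:] if $d\leq c$ and $\beta_2$ implies $s\leq t$, derive $I_{\leq c}(s)$ from $J_{\geq d}(t)$, and $I_{\geq d}(t)$ from $J_{\leq c}(s)$.
\item[Mapping:] derive $J(\mu,f)$ from the facts $I(\mu,g)$ for all $g\in\beta_{12}\setminus\{f\}$.
\item[Query:] derive the head from the facts $I(\mu,g)$ for all $g\in\beta_{12}$.
\end{description}
The \emph{head entailment} says that $\beta_2$ implies $\mu(\beta_{11})$. It is the same for all $\mu$.

\begin{theorem}[\cite{AD20}]
For an RSI1 disjoint-AC pair with $Q_2$ merged, $Q_2\sqsubseteq Q_1$ if and only if these rules derive the head and the head entailment holds.
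\end{theorem}

\begin{proof}
{\bf ``If'' direction.} Suppose that $(D,a)$ is a counterexample. By the head entailment, $a$ violates $\mu(\beta_{12})$ for every $\mu$. It follows by induction on derivations that $a(t)\,\theta\,c$ is true for every derived $I_{\theta c}(t)$ and false for every derived $J_{\theta c}(t)$. So the query rule never fires.

{\bf ``Only-if'' direction.} Lemma~\ref{lem:mapping}(c) with $G=G_0$ gives the head entailment. Take an accepting run $\mu_1,\dots,\mu_k$ in which $e$ is the RSI $Y\geq d$ of $\beta_{12}$. Its added arcs are $\mu_i(Y)\to d$. We derive $J_{\geq d}(\mu_i(Y))$ by induction on $i$.

For each LSI $X\leq c$ in $\beta_{12}$, the acyclic graph of round $i$ has a path from $s=\mu_i(X)$ to $c$. If the path lies in $G_0$, a link rule gives $I_{\leq c}(s)$. Otherwise let $\mu_j(Y)\to d$, where $j<i$, be its first added arc. Then $\beta_2$ implies $s\leq\mu_j(Y)$, and $d\leq c$ by acyclicity, so a coupling rule gives $I_{\leq c}(s)$. A mapping rule now gives $J_{\geq d}(\mu_i(Y))$.

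The last arc closes a cycle, so the acyclic graph of round $k$ has a path from $d$ to $\mu_k(Y)$. This path cannot re-enter $d$, so it lies in $G_0$. A link rule gives $I_{\geq d}(\mu_k(Y))$, and the query rule fires with $\mu_k$.
\end{proof}

\section{Computing Certain Answers}
\label{sec:certain}

Let $\V$ be a set of views and let $\I$ be a view instance with $\I\subseteq\V(D)$ for some database $D$. Under the open world assumption, a tuple is a \emph{certain answer} of $Q$ if it belongs to $Q(D)$ for every such $D$. Polynomial bounds were obtained through maximally contained rewritings in~\cite{AD20}, for RSI1+ queries and restricted views, and the restriction on the views was lifted in~\cite{AD25}. The following proof needs no rewriting.

\begin{corollary}
Fix CQAC views $\V$ and a CQAC $Q$ with closed ACs, each of which, with at most one exception, is an LSI or uses only head variables. Then the certain answers of $Q$ on an instance $\I$ as above can be computed in time polynomial in the size of $\I$.
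\end{corollary}

\begin{proof}
For each fact of $\I$, take a fresh copy of the body of its view, and equate the head of the copy with the fact. Let $B$ be the conjunction of these bodies, after merging. Then $\I\subseteq\V(D)$ exactly when $B$ has a satisfying assignment in $D$. So a tuple $\bar c$ is certain if and only if the query with head $\bar c$ and body $B$ is contained in $Q$. Lemma~\ref{lem:sort} gives one database $D_0$ of polynomial size that satisfies $B$, and only the tuples in $Q(D_0)$ need to be tested.

Run Algorithm AC-cycle for each of them, with $e$ the exceptional AC if there is one. Since $Q$ is fixed, each round can try all mappings in polynomial time. No backtracking is needed, because Lemma~\ref{lem:mapping} applies to every acyclic graph that extends $G_0$.
\end{proof}

\section{Conclusions}

The NP bound for RSI1 disjoint-AC pairs rests on two facts. One assignment violates all the unforced closed LSIs at once, and the negation of the one exceptional comparison can be stored as an arc. The proof of Theorem~\ref{thm:main} never uses that this comparison is semi-interval. We have not treated open comparisons in the containing query, whose negations may force new equalities, or the construction of maximally contained rewritings. For both we refer to~\cite{AD20,AD25}.

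\appendix

\section{Single-mapping variables and implied equalities}
\label{app:merge}

Implied equalities can hide containment mappings, so that variables only appear to be single-mapping. The following proposition shows that Definition~\ref{def:pair} has to refer to the merged query. It is not used in the proofs above.

\begin{proposition*}
If single-mapping variables are determined without merging $Q_2$, then containment for the pairs of Definition~\ref{def:pair} is coNP-hard. Hence it is not in NP unless NP${}={}$coNP.
\end{proposition*}

\begin{proof}
Let $\varphi$ be a 3-CNF formula. For each clause, form a 6-tuple $\tau$ with the unnegated variables of the clause in the first three positions and the negated ones in the last three. Fill the unused positions with the constant $0$. With $\tau$ ranging over these tuples and all other variables fresh, let
\begin{align*}
Q_1:\ q()&\symif r(W,W,X_1,\dots,X_6),\ p(Y),\ Y\geq 0,\\
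&\qquad X_1,X_2,X_3\leq 0,\ \ X_4,X_5,X_6\geq 0\\
Q_2:\ q()&\symif r(A,B,\tau),\ r(C,C,Z_1,\dots,Z_6),\ p(Z),\\
&\qquad A\leq B,\ B\leq A,\ Z_1\geq 1,\ Z\geq 0.
\end{align*}
Before $A$ and $B$ are merged there is exactly one containment mapping, the one with $W\mapsto C$. So the conditions of Definition~\ref{def:pair} hold with $V=\{W,X_1,\dots,X_6\}$.

Suppose that $\varphi$ is unsatisfiable. Given an assignment that satisfies $Q_2$ in a database, call a variable of $\varphi$ true if its value is positive. Some clause is false. Since $A$ and $B$ have the same value, the fact for this clause and the fact for $p(Z)$ satisfy $Q_1$.

Suppose that $\varphi$ is satisfiable. Give the value $-1$ to the variables that are false in a satisfying truth assignment, and the value $1$ to all other variables of $Q_2$. The resulting database satisfies $Q_2$, but each of its $r$-facts violates an AC of $Q_1$.

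Thus $Q_2\sqsubseteq Q_1$ if and only if $\varphi$ is unsatisfiable.
\end{proof}

\end{document}
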